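# Convergence and divergence of exact unfitted shape derivatives at junctions in planar multi-phase diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-set shape calculus and automatic differentiation give the exact derivative of a discretised multi-phase objective. We ask whether it approximates the true shape derivative. We consider planar thermal compliance with two or three materials and void, discretised by piecewise linear CutFEM on a periodic mesh. The two level sets are smooth, cross transversally, and are not parallel to mesh edges where they cross. The answer depends on the smallest singular exponent $\alpha$ at these junctions. If $\alpha>1/2$, as is always the case for two materials, the error averaged over cut positions tends to zero, provided the interfaces are curved wherever they are parallel to a mesh edge. If $\alpha<1/2$ and the load excites the singularity, the discrete derivative contains a spurious point force scaled by $h^{2\alpha-1}$. On meshes with convex vertex patches, this force is non-zero for almost every cut position and almost every stable choice of contrast and penalty parameters. The exact discrete derivative then diverges, although the state and objective converge and the true derivative exists.

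## 1. Introduction

Unfitted finite elements suit multi-material design because the interfaces stay sharp while the mesh stays fixed. Descent methods work best with a gradient that is consistent with the objective they evaluate, which is a strong reason to discretise first and differentiate afterwards. Berggren [2] and Gangl and Gfrerer [4] derived such derivatives for one level-set function, and Wegert et al. [3] obtained them by automatic differentiation. Wegert, Berggren and Challis [1] recently extended both the calculus and its automation to several level-set functions.

These results certify the derivative against the discrete objective. They leave open whether it approximates the derivative of the physical objective. Convergence of the objective does not settle this, because its error can oscillate as the design moves across the mesh.

Error estimates for shape gradients mostly concern a continuous formula evaluated at a discrete state. Examples are Hiptmair, Paganini and Sargheini [5] on fitted meshes, and Gong, Ma and Zhang [6] on unfitted meshes with smooth boundaries. Burman, He and Larson [7] compare several derivatives for CutFEM. For exact discrete derivatives in one dimension, Gfrerer and Gangl [8] find that convergence requires the approximation space to resolve the interface.

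Several level sets also produce junctions, where the state behaves like $r^\alpha$ and $\alpha$ can be arbitrarily small [9]. The value $1/2$ is familiar from continuous shape calculus, since Hadamard's boundary integrand is of size $r^{2\alpha-2}$. See [10, 11] for polygonal partitions and inclusions. The continuous derivative nevertheless exists for every $\alpha>0$.

We show that $1/2$ is the threshold for the exact discrete derivative, even though the method resolves every interface. We use the discretisation of [1] for an insulated planar body with an interior heat source and sink. The mesh is periodic, and the level sets are smooth, transversal, and not parallel to mesh edges at junctions.

- **Convergence (Theorem 3.4).** Suppose $\alpha>1/2$ and the interfaces are curved wherever they are parallel to a mesh edge. Then the error averaged over cut positions is $O(h^{\beta-1/2})$ for every $\beta<\min(\alpha,1)$.
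- **Asymptotics (Theorem 4.2).** If $\alpha<1/2$, the objective error has a term $h^{2\alpha}W$ for each of the most singular junctions, where $W$ is periodic in the junction's position. The derivative has a point force scaled by $h^{2\alpha-1}$.
- **Divergence (Theorem 5.4).** Suppose also that the load excites the singularity and the mesh has convex vertex patches. Then, for almost all stable parameters, the averaged error has exact order $h^{2\alpha-1}$ in fixed smooth directions supported near the junction.

Theorem 5.6 treats a prescribed penalty rule, such as that of [1], under further geometric conditions.

The function $W$ is analogous to the Peierls–Nabarro potential of a dislocation [12]. Its construction by a finite-energy correction on an infinite mesh borrows from the analysis of crystal defects [13]. The main difficulty is to show that the force does not vanish. We do this by analytic continuation to a high-contrast limit, in which the Nitsche penalty acts as a contact resistance that depends on the cut.

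Section 2 sets out the problem, and Section 3 proves convergence. Section 4 identifies the force, and Section 5 proves divergence. Examples and conclusions follow in Sections 6 and 7.

## 2. The multi-phase problem and its discretisation

### 2.1. The boundary-value problem

Let $\phi=(\phi_1,\phi_2)$ be smooth on $\mathbb R^2$, with each component a positive constant outside a bounded set. A *junction* is a common zero of $\phi_1$ and $\phi_2$.

**Assumption 2.1.** We have $\nabla\phi_k\ne0$ on $\{\phi_k=0\}$, and $D\phi$ is invertible at every junction.

Define
$$\Omega_1=\{\phi_1<0<\phi_2\},\qquad \Omega_2=\{\phi_1<0,\ \phi_2<0\},\qquad \Omega_3=\{\phi_2<0<\phi_1\}.$$
Either the first two or all three sets contain material, and the rest is void. The body $\Omega$ is the interior of the closure of the material phases, and is assumed connected. The material interfaces are $\Gamma_{12}$ and, for three materials, $\Gamma_{23}$. Their union is $\Gamma$. On $\Gamma_{ij}$ the normal $n$ points out of $\Omega_i$, and $[v]=v_i-v_j$.

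Let $A$ equal a constant symmetric positive definite matrix $A_i$ on $\Omega_i$. Let $f$ be smooth, of mean zero, and compactly supported in the open material phases. The state $u\in H^1(\Omega)/\mathbb R$, flux $q$ and compliance $J$ are defined by
$$(A\nabla u,\nabla v)_\Omega=(f,v)_\Omega\quad\forall v\in H^1(\Omega),\qquad q=A\nabla u,\qquad J(\phi)=(f,u)_\Omega. \tag{1}$$

A partition of unity gives smooth, compactly supported fields $X_1,X_2$ that vanish near $\operatorname{supp}f$ and satisfy $X_k\cdot\nabla\phi_l=\delta_{kl}$ near $\{\phi_l=0\}$. Let $\Theta(\cdot,\xi)$ be the time-one flow of $\xi_1X_1+\xi_2X_2$. For smooth $w=(w_1,w_2)$ with compact support and small $t$, the map $x\mapsto\Theta(x,tw(x))$ sends the phases of $\phi+tw$ onto those of $\phi$. Changing variables in (1) shows that $J(\phi+tw)$ is smooth in $t$, with
$$\mathrm dJ(\phi)(w)=\int_\Omega 2q\cdot DV^{\mathsf T}\nabla u-(q\cdot\nabla u)\operatorname{div}V,\qquad V=-w_1X_1-w_2X_2. \tag{2}$$
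A junction $p$ moves with velocity $V(p)=-D\phi(p)^{-1}w(p)$.

### 2.2. Junction exponents

Near $p$, the map $\Psi_p=D\phi(p)^{-1}\phi$ straightens the phases into their tangent sectors $\mathcal C_i$. On $\mathcal C_i$, take polar coordinates $(r,\theta)$ of a multiple of $A_i^{-1/2}x$. Choose the multiples and angular origins so that $r$ and $\theta$ are continuous, with $\theta=0$ on the insulated side of $\mathcal C_1$. In these coordinates, $\mathcal C_i$ has opening $\omega_i\in(0,\pi)$ and scalar conductivity $a_i=\sqrt{\det A_i}$.

Let $\alpha_p$ be the smallest positive number for which
$$-(aY')'=\alpha_p^2\,aY,\qquad Y'=0\text{ at both ends},\qquad Y(0)=1$$
has a solution. Set $s=r^{\alpha_p}Y(\theta)/(2\alpha_p)$ and $\alpha=\min_p\alpha_p$.

**Lemma 2.2.** *For two materials, $\alpha_p>1/2$. For three materials, $\alpha_p-1/2$ has the sign of $H(1/2)-1$, where*
$$H(\nu)=\frac{a_2}{t_2}\Big(\frac1{a_1t_1}+\frac1{a_3t_3}\Big)+\frac{a_2^2}{a_1t_1\,a_3t_3},\qquad t_i=\tan(\nu\omega_i). \tag{3}$$

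*Proof.* For a trial exponent $\nu\in(0,1/2]$, each $t_i$ is positive and finite. Across sector $i$, the vector $(Y,aY'/\nu)$ is multiplied by
$$\cos(\nu\omega_i)\begin{pmatrix}1&t_i/a_i\\-a_it_i&1\end{pmatrix}.$$
Start from $(1,0)$. For two materials the end condition is $a_1t_1+a_2t_2=0$, which is impossible. For three it is $H(\nu)=1$, and $H$ decreases from $+\infty$ with $H'<0$. ∎

We will vary the contrast by writing $A_2=\varepsilon\bar A_2$. By (3), $\alpha_p<1/2$ exactly on an interval $0<\varepsilon<\varepsilon_p$, where $\alpha_p$ is analytic in $\varepsilon$. As $\varepsilon\to0$, we have $\alpha_p^2\asymp\varepsilon$. The function $Y$ then stays bounded in $C^2$ on each sector, and tends to $1$ on the first.

We use the following classical corner regularity results [14, 15]. Their pointwise form follows from the weighted Sobolev form by Schauder estimates on dyadic annuli. Let $d$ be the distance to the junctions, $0<\delta<1$ and $0<\beta<\min(\alpha,1)$. The solution for a mean-zero, phasewise $C^\delta$ load $g$ satisfies
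$$|\nabla^ju_i|\le C\|g\|_{C^\delta}\,d^{\,\beta-j},\qquad j=1,2. \tag{4}$$
Near $p$, any $\beta<\min(\alpha_p,1)$ is allowed. If $\alpha_p<1$, then for some $\alpha'>\alpha_p$,
$$u_i=u(p)+(k_ps_i+\zeta_i)\circ\Psi_p,\qquad |\nabla^j\zeta_i(x)|\le C|x|^{\alpha'-j},\quad j=0,1,2. \tag{5}$$
In particular, (4) holds with $\beta=\alpha$ when $\alpha<1$. The coefficient $k_p$ is the integral of the load against a non-constant dual singular solution. Hence $k_p\neq0$ for all $f$ outside a hyperplane.

### 2.3. Discrete formulation

Let $\mathcal T$ be a $\mathbb Z^2$-periodic conforming triangulation, and let $I_h$ be nodal interpolation on $h\mathcal T$.

**Assumption 2.3.** At a junction, neither zero set is parallel to an edge of $\mathcal T$.

Assumptions 2.1 and 2.3 hold throughout. We consider discrete designs
$$\phi_h=I_h(\phi+h\psi_h),\qquad \psi_h\text{ bounded in }C^2, \tag{6}$$
with phases $\Omega_{i,h}$, interfaces $\Gamma_h$ and junctions $p_h$. They are taken in *general position*, as in [1]: no node lies on a zero set, and no junction lies on an edge.

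The triangles meeting $\Omega_{i,h}$ form the active mesh $\mathcal T_{i,h}$. A discrete function $v=(v_i)$ consists of one continuous piecewise linear function on each active mesh. A *ghost edge* of phase $i$ is shared by two active triangles, at least one of which meets $\partial\Omega_{i,h}$. The bilinear form of [1] combines Nitsche's method [16] with a ghost penalty [17]:
$$B_h(v,v)=\sum_i(A_i\nabla v_i,\nabla v_i)_{\Omega_{i,h}}-2(\{A\nabla v\}\cdot n,[v])_{\Gamma_h}+h^{-1}(\gamma[v],[v])_{\Gamma_h}+j(v,v). \tag{7}$$
Here $\gamma=\gamma_{ij}$ on $\Gamma_{ij,h}$. With $c_i=n\cdot A_in$,
$$\{A\nabla v\}=\frac{c_jA_i\nabla v_i+c_iA_j\nabla v_j}{c_i+c_j},\qquad j(v,v)=\sum_i\eta_ih\sum_{F\text{ ghost}}\|[\nabla v_i]_F\|_F^2 .$$

Fix $\eta_0>0$. We call the parameters *stable* if
$$\eta_i>\eta_0|A_i|,\qquad \gamma_{ij}>\gamma_0\min(|A_i|,|A_j|), \tag{8}$$
with $\gamma_0$ from Lemma 3.1. All parameters below are stable.

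The discrete state solves $B_h(u_h,v)=(f,v)$ for all discrete $v$, and $J_h(\phi_h)=(f,u_h)$. In general position, the spaces and ghost edges do not change under small perturbations, and the matrix entries are smooth. Thus
$$\mathrm dJ_h(\phi_h)(w):=\tfrac{\mathrm d}{\mathrm dt}J_h(\phi_h+tI_hw)\big|_{t=0}=-B_h'(u_h,u_h),$$
where $B_h'$ is the derivative of the form with its arguments fixed. This is the derivative computed by the shape calculus and automatic differentiation of [1]. Its error averaged over cut positions is
$$\operatorname{err}_h(w)=\int_{[0,1]^2}\big|\mathrm dJ_h(I_h\phi+h\xi)(w)-\mathrm dJ(\phi)(w)\big|\,\mathrm d\xi. \tag{9}$$

## 3. Convergence above the threshold

### 3.1. Preliminaries

Throughout, $h$ is sufficiently small. Define
$$\Phi_h(x)=\Theta(x,\phi_h(x)-\phi(x)),\qquad \hat\Phi_h(x)=\Theta(x,h\psi_h(x)).$$
Both maps are within $O(h)$ of the identity in $W^{1,\infty}$, and $|\Phi_h-\hat\Phi_h|\le Ch^2$. The first sends $\Omega_{i,h}$ onto $\Omega_i$. The second has bounded second derivatives.

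On discrete functions modulo a common constant, we use the norm
$$|||v|||^2=\sum_i|A_i|\,\|\nabla v_i\|_{\mathcal T_{i,h}}^2+h^{-1}(\gamma[v],[v])_{\Gamma_h}+j(v,v).$$
We write $|||v|||_K$ for the part carried within distance $Ch$ of a triangle $K$.

**Lemma 3.1.** *There is $\gamma_0$ such that (8) implies $B_h(v,v)\asymp|||v|||^2$. Both $\gamma_0$ and the equivalence constants are independent of the penalties and of scalar multiples of the $A_i$.*

*Proof.* The discrete phases satisfy a uniform interior cone condition. Following a segment in such a cone links each active triangle to an interior one through boundedly many ghost edges. This gives
$$|A_i|\,\|\nabla v_i\|^2_{\mathcal T_{i,h}}\le C\big((A_i\nabla v_i,\nabla v_i)_{\Omega_{i,h}}+j(v,v)\big),\qquad \|v_i\|_{\mathcal T_{i,h}}\le C\big(\|v_i\|_{\Omega_{i,h}}+h\|\nabla v_i\|_{\mathcal T_{i,h}}\big). \tag{10}$$
The weights in the average give
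$$|\{A\nabla v\}|\le C\min(|A_i|,|A_j|)\,(|\nabla v_i|+|\nabla v_j|). \tag{11}$$
Gradients are constant on triangles, so the flux term on $\Gamma_{ij,h}$ is at most $C(\min(|A_i|,|A_j|)/\gamma_{ij})^{1/2}|||v|||^2$. For large $\gamma_0$ it is absorbed by the other terms. ∎

Until Section 5, constants may depend on the parameters. Averaging along an interface arc of length $h$ gives $\sup_{K\cap\Gamma_h}|[v]|\le C|||v|||_K$.

Extend $u_i$ across $\partial\Omega_i$ by the $C^2$ reflection
$$v(x_1,x_2)=6v(-x_1,x_2)-8v(-2x_1,x_2)+3v(-3x_1,x_2)$$
in straightened coordinates, using a partition of unity. At a junction, reflect in both coordinates. This preserves (4), (5) and homogeneity. Let $\pi u$ be the nodal interpolant of these extensions composed with $\hat\Phi_h$. Let $q^h=(\det D\Phi_h)\,D\Phi_h^{-1}\,q\circ\Phi_h$ be the Piola transform of the flux.

Take $\beta$ as in (4), and put
$$\rho_K=h+\min_Kd,\qquad \delta_K=h^2\rho_K^{\beta-2}.$$
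Then $\sum_K\delta_K^2\le Ch^{2\beta}$. We also have $|\nabla\pi u|\le C\rho_K^{\beta-1}$ on $K$, and
$$\|q^h-A_i\nabla\pi u_i\|_{L^2(K\cap\Omega_{i,h})}+\|q^h-A_i\nabla\pi u_i\|_{L^1(K\cap\partial\Omega_{i,h})}+\sup_{K\cap\Gamma_h}|[\pi u]|+h\max_{F\subset K}|[\nabla\pi u_i]_F|\le C\delta_K. \tag{12}$$
When $\rho_K/h$ is large, (12) follows from Taylor's theorem, $[u]=0$ and the bounds on $\Phi_h,\hat\Phi_h$. On the remaining triangles, (4) bounds each term separately by $Ch^\beta$.

For a flux $q$ with continuous normal component, define
$$E_h(q;v)=\sum_i\|A_i^{-1/2}(q-A_i\nabla v_i)\|^2_{\Omega_{i,h}}+2\big((q-\{A\nabla v\})\cdot n,[v]\big)_{\Gamma_h}+h^{-1}(\gamma[v],[v])_{\Gamma_h}+j(v,v).$$
Expanding about $\pi u$ defines a number $Q_h$ and a linear functional $\mathcal R_h$:
$$E_h(q^h;\pi u+v)=Q_h-2\mathcal R_h(v)+B_h(v,v). \tag{13}$$
By (12), the contributions of $K$ to $Q_h$ and $\mathcal R_h(v)$ are at most $C\delta_K^2$ and $C\delta_K|||v|||_K$ in modulus.

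**Lemma 3.2.** *The error $e_h=u_h-\pi u$ satisfies*
$$B_h(e_h,\cdot)=\mathcal R_h,\qquad |||e_h|||\le Ch^\beta,\qquad J-J_h=Q_h-\mathcal R_h(e_h)+O(h)=O(h^{2\beta}+h). \tag{14}$$
*The same holds uniformly for mean-zero loads $g$ in the phasewise $C^\delta$ unit ball, with discrete load $(g,v\circ\Phi_h^{-1})_\Omega$.*

*Proof.* Green's formula applies because $q$ is integrable on $\Gamma$ and its flux through small circles about the junctions tends to zero. After the Piola transformation it reads
$$\sum_i(q^h,\nabla v_i)_{\Omega_{i,h}}-(q^h\cdot n,[v])_{\Gamma_h}=(g,v\circ\Phi_h^{-1})_\Omega .$$
For $g=f$ the right side equals $(f,v)$. Hence
$$E_h(q^h;v)=\|A^{-1/2}q^h\|^2-2(g,v\circ\Phi_h^{-1})+B_h(v,v).$$
The first term is $J+O(h)$. So $u_h$ minimises $E_h$, with minimum $J-J_h+O(h)$. Now use (13) and Lemma 3.1. ∎

### 3.2. The error away from junctions

The discrete derivative has small denominators where an interface is nearly parallel to a mesh edge. We control them by an interior estimate in the manner of Nitsche and Schatz [18].

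**Lemma 3.3.** *Let $1/2<\beta<\min(\alpha,1)$. Summed over triangles outside any fixed neighbourhood of the junctions, $\sum_K|||e_h|||_K^2\le Ch^{1+\beta}$.*

*Proof.* Choose $\delta>0$ with $\beta+\delta<\min(\alpha,1)$, and apply Lemma 3.2 with exponent $\beta+\delta$. The compliance error for a load $g$ is $O(h)\|g\|_{C^\delta}^2$. It is a quadratic form in $g$, so polarisation gives
$$|(g,u-u_h\circ\Phi_h^{-1})|\le Ch\|g\|_{C^\delta}.$$
Normalise $e=e_h$ so that $g=e\circ\Phi_h^{-1}$ has mean zero. Morrey's inequality and an inverse estimate give
$$\|g\|_{C^\delta}\le C(h^{-\delta}|||e|||+\|g\|)\le C(h^\beta+\|g\|).$$
Since $\|u-\pi u\circ\Phi_h^{-1}\|\le Ch$, we obtain $\|g\|^2\le Ch(h^\beta+\|g\|)$. By (10), $\|e\|^2\le Ch^{1+\beta}$ on the active meshes.

Let $\chi$ be a smooth cutoff that vanishes near the junctions. The product rule gives
$$B_h(\chi e,\chi e)=B_h(e,\chi^2e)+\sum_i(e_iA_i\nabla\chi,e_i\nabla\chi)_{\Omega_{i,h}},$$
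because the interface and ghost terms cancel exactly. On each triangle, the second derivatives of $\chi e$ and $\chi^2e$ are bounded by $C(|e|+|\nabla e|)$. Replacing these functions by their interpolants therefore changes the identity by $O(h)(\|e\|+|||e|||)^2$.

Finally, $\delta_K\le Ch^2$ near $\operatorname{supp}\chi$, so
$$B_h(e,I_h(\chi^2e))=\mathcal R_h(I_h(\chi^2e))\le Ch(\|e\|+|||e|||).$$
Thus $|||I_h(\chi e)|||^2\le Ch^{1+\beta}$. ∎

### 3.3. The derivative

Let $\vartheta_h$ be the smallest slope $|\partial_F\phi_{k,h}|$ along an edge $F$ crossed by $\Gamma_h$, where $\phi_{k,h}$ defines the crossing interface.

**Theorem 3.4.** *Let $1/2<\beta<\min(\alpha,1)$. For designs (6) in general position,*
$$|\mathrm dJ_h(\phi_h)(w)-\mathrm dJ(\phi)(w)|\le C\big(h^{\beta-1/2}+h^\beta/\vartheta_h\big)\|w\|_{W^{1,\infty}}.$$
*If $\Gamma$ has non-zero curvature wherever it is parallel to a mesh edge, then*
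$$\operatorname{err}_h(w)\le Ch^{\beta-1/2}\|w\|_{W^{1,\infty}}.$$

*Proof.* Take $\|w\|_{W^{1,\infty}}=1$. In each phase, the integrand of (2) is the divergence of $2(V\cdot\nabla u)q-(q\cdot\nabla u)V$. Circles of radius $r$ about the junctions contribute $O(r^{2\beta-1})$, so
$$-\mathrm dJ(\phi)(w)=\sum_i\int_{\partial\Omega_i}(A_i\nabla u_i\cdot\nabla u_i)\,V\cdot n_i-2\int_\Gamma(q\cdot n)[\partial_nu]\,V\cdot n. \tag{15}$$

Write $G(x,n)=-2\{A\nabla v\}\cdot n\,[v]+\gamma h^{-1}[v]^2$. In each triangle, an interface is a segment $[x_-,x_+]$ with unit tangent $\tau$. Differentiating (7) gives
$$\begin{aligned}B_h'(v,v)={}&\sum_i\int_{\partial\Omega_{i,h}}(A_i\nabla v_i\cdot\nabla v_i)\,V_h\cdot n_i+\int_{\Gamma_h}\big((\nabla_xG\cdot n)\,V_h\cdot n+\nabla_nG\cdot\dot n\big)\\&+\sum_{\text{segments}}G\,\tau\cdot\dot x\,\Big|_{x_-}^{x_+}.\end{aligned} \tag{16}$$
The normal velocity is determined by $V_h\cdot\nabla\phi_{k,h}=-I_hw_k$, and it differs from the exact one by $O(h)$. Also $|\dot n|\le C$. At a junction $|\dot x|\le C$, while on an edge $|\dot x|\le C/|\partial_F\phi_{k,h}|$.

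Set $v=u_h$. The pointwise estimates behind (12), together with (14), give
$$\|\nabla u_{i,h}-(\nabla u_i)\circ\Phi_h\|_{L^2(\partial\Omega_{i,h})}+h^{-1}\|[u_h]\|_{L^2(\Gamma_h)}\le Ch^{\beta-1/2}.$$
Here we used $\int_0^hr^{2\beta-2}\,\mathrm dr+\int_h^1h^2r^{2\beta-4}\,\mathrm dr\le Ch^{2\beta-1}$. Since $|\nabla_nG|\le C|\nabla u_h||[u_h]|$, the integrals in (16) equal (15) up to $O(h^{\beta-1/2})$. The end-point terms at junctions are $O(h^{2\beta-1})$.

At a crossed edge $F\subset K$, combine the end-point terms of the two adjacent segments. The jump $[u_h]$ is continuous there, and the tangents differ by $O(h)$. By (12), their sum is bounded by
$$\frac{C|[u_h]|}{|\partial_F\phi_{k,h}|}\Big(\sum_i|[\nabla u_{i,h}]_F|+h|\nabla u_h|+|[u_h]|\Big)\le\frac{C(\delta_K+|||e_h|||_K)^2}{h\,|\partial_F\phi_{k,h}|}.$$
Near junctions the slopes are bounded below, and these terms total $O(h^{2\beta-1})$. Elsewhere Lemma 3.3 bounds their total by $Ch^\beta/\vartheta_h$. This proves the first estimate.

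For $\phi_h=I_h\phi+h\xi$, the slopes do not depend on $\xi$. An edge is crossed for a set of $\xi$ of measure at most $C|\partial_F\phi_{k,h}|$. By the curvature hypothesis, only $O(h^{-1/2})$ edges within $Ch$ of $\Gamma$ have slope below $h^{1/2}$. Therefore $\int\vartheta_h^{-1}\,\mathrm d\xi\le Ch^{-1/2}$, which gives the second estimate. ∎

## 4. The force exerted by the mesh on a junction

### 4.1. The conceptual approach

From now on there are three materials and $\alpha<1/2$. Most of the energy error, of order $h^{2\alpha}$, lies within a few cells of a junction. It should depend on where the junction sits in its cell, so its derivative should have order $h^{2\alpha-1}$. To make this precise, we magnify by $1/h$ and obtain a problem on an infinite mesh.

### 4.2. The junction problem

Fix $p$ with $\alpha_p<1/2$. Place the sectors $\mathcal C_i$ and the function $s$ on $\mathcal T$, with their vertex at $y$. We keep the names $\Gamma_{12},\Gamma_{23}$ for the two rays bounding $\mathcal C_2$. Call $y$ *regular* if it lies on no edge and neither line through it contains a node. Almost every $y$ is regular.

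Define $B_y$, $E_y$ and $|||\cdot|||$ as before, with $h=1$. Let $\pi$ denote reflection followed by interpolation. Let $\mathcal X_y$ be the Hilbert space of discrete functions of finite norm, modulo constants. The proof of Lemma 3.1 applies uniformly in $y$, and we take $\gamma_0$ large enough to cover these problems too.

**Lemma 4.1.** *Compactly supported functions are dense in $\mathcal X_y$.*

*Proof.* Let $v\in\mathcal X_y$, and consider the annulus $R/2<|x-y|<3R$. The Poincaré and trace inequalities on its three sectors, together with (10), give one constant $c_R$ such that
$$R^{-2}\sum_i\|v_i-c_R\|^2\le C\sum_i\|\nabla v_i\|^2+CR^{-1}\|[v]\|_\Gamma^2 .$$
The norms on the right are taken over a slightly larger annulus, so they tend to zero as $R\to\infty$. Let $\chi$ be a cutoff that falls from $1$ to $0$ on $R<|x-y|<2R$, with gradient $O(1/R)$. Then $I_1(\chi(v-c_R))\to v$ in $\mathcal X_y$. ∎

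As in (13),
$$E_y(A\nabla s;\pi s+v)=Q_y-2\mathcal R_y(v)+B_y(v,v).$$
The local bounds now hold with $\delta_K=(1+\operatorname{dist}(K,y))^{\alpha_p-2}$, which is square summable. Hence
$$W_p(y)=\min_{v\in\pi s+\mathcal X_y}E_y(A\nabla s;v)$$
is attained at $S=\pi s+e_y$, where $B_y(e_y,\cdot)=\mathcal R_y$. By Green's formula,
$$B_y(S,v)=0\quad\text{for all compactly supported }v. \tag{17}$$

Define the *force* $P_p(y)\in\mathbb R^2$ by
$$P_p(y)\cdot\tau=B_y'(S,S):=\tfrac{\mathrm d}{\mathrm dt}B_{y+t\tau}(S,S)\big|_{t=0},$$
where $S$ is held fixed and the derivative is taken triangle by triangle. Only cut triangles contribute. By (16) and Assumption 2.3, each contributes at most $C|||S|||_K^2$ for a unit vector $\tau$. The series converges absolutely, since $e_y\in\mathcal X_y$ and $\int_1^\infty r^{2\alpha_p-2}\,\mathrm dr<\infty$.

Both $W_p$ and $P_p$ are $\mathbb Z^2$-periodic. They are measurable in $y$ and the parameters, being pointwise limits of their finite Galerkin truncations.

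### 4.3. Asymptotics of the objective and its derivative

Let $N_p$ be a small disc about $p$. We choose it so that its closure contains no other junction and no point where a zero set is parallel to a mesh edge.

**Theorem 4.2.** *Let $\alpha<1/2$, and let $h\to0$ along designs (6) in general position. Suppose that, for every junction with $\alpha_p=\alpha$, the point $p_h/h$ converges modulo $\mathbb Z^2$ to a regular point $y_p$. Then*
$$J_h(\phi_h)=J(\phi)-h^{2\alpha}\sum_{\alpha_p=\alpha}k_p^2\,W_p(y_p)+o(h^{2\alpha}). \tag{18}$$
*For each such junction and each smooth $w$ supported in $N_p$,*
$$\mathrm dJ_h(\phi_h)(w)=-h^{2\alpha-1}k_p^2\,P_p(y_p)\cdot V(p)+o(h^{2\alpha-1}). \tag{19}$$
*For such $w$, the bound $|\mathrm dJ_h(\phi_h)(w)|\le Ch^{2\alpha-1}$ holds without the convergence hypothesis.*

*Proof.* Sums over $p$ refer to junctions with $\alpha_p=\alpha$. Use (12) with $\beta=\alpha$ near these, and with a larger exponent near the others. Call a triangle *remote* if it is further than $Rh$ from every such $p$. Then
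$$h^{-2\alpha}\sum_{K\text{ remote}}\delta_K^2\le CR^{2\alpha-2}+o(1). \tag{20}$$

*Local convergence.* Near $p$, rescale lengths by $h^{-1}$ and functions by $h^{-\alpha}$. Translate by a lattice vector so that the junction tends to $y=y_p$. The rescaled level sets $\phi_h/h$ converge at each node to $D\phi(p)(x-y)$. Since $y$ is regular, on any bounded set the active triangles and ghost edges are eventually those of the junction problem. The local matrices converge, as do their derivatives with respect to nodal level-set values.

By (5), the rescaled $\pi u-u(p)$ converges at each node to $k_p\pi s$. The rescaled flux converges to $k_pA\nabla s$ locally in $L^2$, and in $L^1$ along interface segments. So each local term of $Q_h$ and $\mathcal R_h$ converges to the corresponding term of $k_p^2Q_y$ and $k_p\mathcal R_y$.

*The objective.* The rescaled $e_h$ is bounded in norm. Modulo constants, every subsequence has a further subsequence that converges at each node to an element of $\mathcal X_y$. Test (14) with compactly supported functions and use Lemma 4.1. This identifies the limit as $k_pe_y$. By (20), remote triangles contribute arbitrarily little to $Q_h$ and $\mathcal R_h(e_h)$. Therefore
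$$h^{-2\alpha}Q_h\to\sum_pk_p^2Q_{y_p},\qquad h^{-2\alpha}B_h(e_h,e_h)=h^{-2\alpha}\mathcal R_h(e_h)\to\sum_pk_p^2B_{y_p}(e_{y_p},e_{y_p}).$$
With (14), this proves (18).

*The remote error.* Choose compactly supported $v_p$ close to $k_pe_{y_p}$. Scale them back to the mesh $h\mathcal T$, and call their sum $v_h$. Expanding the square and using the limits above gives
$$h^{-2\alpha}B_h(e_h-v_h,e_h-v_h)\to\sum_pB_{y_p}(k_pe_{y_p}-v_p,\;k_pe_{y_p}-v_p).$$
The right side can be made arbitrarily small, and $v_h$ vanishes near all remote triangles when $R$ is large. Hence
$$\lim_{R\to\infty}\limsup_{h\to0}h^{-2\alpha}\sum_{K\text{ remote}}|||e_h|||_K^2=0.$$

*The derivative.* In $N_p$ the slopes along crossed edges are bounded below. By (16), each cut triangle contributes at most $Ch^{-1}|||u_h|||_K^2$. The sum of $|||\pi u|||_K^2$ over cut triangles is $O(h^{2\alpha})$, which with (14) gives the uniform bound. Over remote cut triangles, that sum is at most $Ch^{2\alpha}R^{2\alpha-1}$. We may therefore pass to the limit triangle by triangle. In the limit, adding $tw(p)$ to the level sets translates the sectors by $tV(p)$. This gives (19). ∎

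## 5. Divergence below the threshold

It remains to show that the force is not zero. Fix the sectors at $p$, together with $A_1,\bar A_2,A_3,\eta_1,\eta_3$. We drop the index $p$ from $W$ and $P$. Let $\mathcal A$ be the connected open set of stable parameters $(\varepsilon,\eta_2,\gamma_{12},\gamma_{23})$ with $\varepsilon<\varepsilon_p$.

For fixed regular $y$, both $W(y)$ and $P(y)$ are real analytic on $\mathcal A$. Indeed, $\mathcal X_y$ does not depend on the parameters, and $B_y$ is an analytic family of coercive forms. Also $\alpha_p$ and $Y$ extend holomorphically near each point of $\mathcal A$, with $0<\operatorname{Re}\alpha_p<1/2$. The series defining $Q_y$, $\mathcal R_y$ and $P$ converge locally uniformly there. It is therefore enough to find one parameter value with a non-zero force.

### 5.1. The high-contrast limit

Put $M=a_1\omega_1$. Choose a smooth $\chi_0(r)$ that equals $0$ for $r\le1$ and $1$ for $r\ge2$, and set
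$$\sigma=\chi_0(r)\,\frac{r^{\alpha_p}-r^{-\alpha_p}}{2\alpha_p}\,Y(\theta).$$
Unlike $s$, this function is locally bounded uniformly as $\varepsilon\to0$. For small $\varepsilon$,
$$|\nabla^j\sigma_i|\le C(1+r)^{1/4-j},\qquad j=0,1,2. \tag{21}$$

**Lemma 5.1.** *Let $\varepsilon$ be small and let $\eta_2,\gamma_{12},\gamma_{23}$ be bounded above. Then $S=\pi\sigma+z$, where $z\in\mathcal X_y$ solves $B_y(z,\cdot)=L$, and*
$$W(y)=c_\varepsilon-B_y(z,z)+O(1),\qquad L(v)=M_1(v_1-v_2)(y)+M_3(v_2-v_3)(y)+O(|||v|||).$$
*The implied constants are independent of $y$ and of the parameters. The numbers $c_\varepsilon,M_1,M_3$ depend only on $\varepsilon$, and $M_1,M_3\to M$ as $\varepsilon\to0$.*

*Proof.* The function $\sigma$ satisfies the transmission and Neumann conditions. Its load $g=-\operatorname{div}A\nabla\sigma$ is supported in $1\le r\le2$, and $|g|\le C|A_i|$ on $\mathcal C_i$. Since $\int aY\,\mathrm d\theta=0$, the load has mean zero. On $\mathcal C_1$ we have $\sigma\to\chi_0\log r$. Hence $M_1:=-\int_{\mathcal C_1}g$ and $M_3:=\int_{\mathcal C_3}g$ both tend to $M$. Replacing $v_i$ by $v_i(y)$ on the support of $g$ gives
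$$-(g,v)=M_1(v_1-v_2)(y)+M_3(v_2-v_3)(y)+O(|||v|||).$$

The difference $s-\sigma$ decays like $r^{-\alpha_p}$. It has finite energy $c_\varepsilon$, and $\pi s-\pi\sigma\in\mathcal X_y$. Expand $E_y$ and apply Green's formula to the flux $A\nabla(s-\sigma)$. For compactly supported $v$, this gives
$$E_y(A\nabla s;\pi\sigma+v)=c_\varepsilon+E_y(A\nabla\sigma;\pi\sigma+v)+2(g,\pi\sigma+v-\sigma).$$
There is no term at infinity, because $\pi\sigma-\sigma$ is bounded and the flux has integral $O(R^{-\alpha_p})$ in modulus over the circle of radius $R$.

By (11) and (21), the middle term equals $O(1)-2\tilde{\mathcal R}(v)+B_y(v,v)$, with $|\tilde{\mathcal R}(v)|\le C|||v|||$. The bound is uniform for small penalties, since the term containing the flux error is $O(\varepsilon)\|[v]\|_\Gamma$ and $\gamma_{ij}\ge c\varepsilon$. Set $L=\tilde{\mathcal R}-(g,\cdot)$ and minimise, using Lemma 4.1. ∎

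We will need to truncate discrete functions of the form $\boldsymbol b=(1,b,0)$. Let $\chi_R$ equal $1$ for $|x-y|\le R$, vanish for $|x-y|\ge R^2$, and be affine in $\log|x-y|$ in between. Put $\boldsymbol b^R=I_1(\chi_R\boldsymbol b)$. On a triangle, $|I_1(\chi_Rb)-b\,I_1\chi_R|$ is at most the product of the oscillations of $b$ and $\chi_R$. So if $[\boldsymbol b]\in L^2(\Gamma)$ and $\nabla b$ is bounded along $\Gamma$, then as $R\to\infty$,
$$\|[\boldsymbol b^R]-[\boldsymbol b]\|_\Gamma\to0,\qquad\|\nabla b_1^R\|^2=O(1/\log R). \tag{22}$$

### 5.2. A contact problem on two rays

Let $\tau$ be the unit vector along $\Gamma_{12}$, pointing away from $y$. For $\Lambda>0$, write
$$\langle\cdot,\cdot\rangle=(\cdot,\cdot)_{\Gamma_{12}}+\Lambda(\cdot,\cdot)_{\Gamma_{23}}.$$
We say that $\mathcal T$ has *convex vertex patches* if the union of the triangles around each node is convex.

**Lemma 5.2.** *Suppose $\mathcal T$ has convex vertex patches. For almost every $y$, there are $\Lambda>0$ and a discrete function $\boldsymbol b=(1,b,0)$ with the following properties.*

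1. *The jump $[\boldsymbol b]$, and the jumps of $\nabla b$ across ghost edges, decay exponentially. Both $b$ and $\nabla b$ are bounded on triangles adjacent to ghost edges.*
2. *For every discrete $v_2$ of polynomial growth, $(1-b,v_2)_{\Gamma_{12}}=\Lambda(b,v_2)_{\Gamma_{23}}$. Moreover,*
$$m:=\langle[\boldsymbol b],[\boldsymbol b]\rangle=\int_{\Gamma_{12}}(1-b)=\Lambda\int_{\Gamma_{23}}b>0.$$
3. *We have $\langle[\boldsymbol b],\partial_\tau[\boldsymbol b]\rangle\ne0$.*

*Proof.* We choose $b$ to minimise $\|1-b\|_{\Gamma_{12}}^2+\Lambda\|b\|^2_{\Gamma_{23}}$. Call the triangles cut by a ray its *strip*. The traces on the two rays determine $b$ on the triangle containing $y$. They then determine it successively on both strips.

The strips share finitely many nodes. By convexity of the patches, each sufficiently distant triangle of a strip introduces a new node. Beyond a fixed initial part, the trace values at successive edge crossings are therefore free.

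Let $t_n$ be these values, for $1-b$ or $b$ as appropriate, and let $\ell_n$ be the segment lengths. The least cost beyond crossing $n+1$ has the form $\mu_{n+1}t_{n+1}^2$ with $\mu_{n+1}\ge0$. Minimising $\ell_n(t_n^2+t_nt_{n+1}+t_{n+1}^2)/3+\mu_{n+1}t_{n+1}^2$ gives
$$t_{n+1}=-\frac{\ell_n}{2\ell_n+6\mu_{n+1}}\,t_n,\qquad |t_{n+1}|\le\tfrac12|t_n|.$$
This is the familiar decay for a one-dimensional mass matrix [19]. The problem reduces to a positive definite quadratic minimisation over the finitely many initial nodal values. The rule for extending them does not depend on $\Lambda$.

The length $\ell_n$ is at least a constant times the distance from the line to the nearest vertex of its triangle. By the Borel–Cantelli lemma, $\ell_n\ge c(y)n^{-2}$ for almost every $y$. A jump of $\nabla b$ is normal to its edge, and the edge is transversal to the ray. So the jump at the $n$th crossed edge is $O(n^22^{-n})$.

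Along each strip, $b$ thus approaches an affine function exponentially fast. Use these affine functions to assign the remaining nodes of triangles adjacent to ghost edges, and set $b=0$ at all other nodes. This proves property 1. The first part of property 2 is the Euler equation. The second part follows by testing it with $1$ and with $b$.

To prove property 3, let $\Lambda\to\infty$. The initial nodal values converge at rate $O(1/\Lambda)$ to those of the minimiser $b_\infty$ subject to $b_\infty=0$ on $\Gamma_{23}$. On the strip of $\Gamma_{23}$, the function $b_\infty$ is a single affine function, so $\partial_\tau b_\infty$ is a constant $c_\infty$ there. By property 2,
$$2\langle[\boldsymbol b],\partial_\tau[\boldsymbol b]\rangle=-(1-b(y))^2+2\Lambda(b,\partial_\tau b)_{\Gamma_{23}}\longrightarrow 2c_\infty m_\infty-1, \tag{23}$$
where $m_\infty=\|1-b_\infty\|^2_{\Gamma_{12}}$.

We show that this limit is non-zero for almost every $y$. The number $m_\infty$ is the minimum of $\|\varphi\|_{\Gamma_{12}}^2/\varphi(y)^2$. The competitors $\varphi$ agree, on the shared nodes, with an affine function that is constant in the direction of $\Gamma_{23}$. The minimiser is $\varphi=1-b_\infty$.

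Move the vertex from a regular $y$ to $y-t\tau$, with $t\ge0$ small. The line of $\Gamma_{12}$ and the shared nodes do not change, so neither does the space of competitors. In the first triangle, write $\varphi(y-t\tau)=\varphi_0+\varphi_1t$. Minimising first over the other degrees of freedom gives a fixed positive definite quadratic form $\mathcal Q$ such that
$$m_\infty(t)=\min_{\varphi_0,\varphi_1}\frac{\mathcal Q(\varphi_0,\varphi_1)+\int_0^t(\varphi_0+\varphi_1x)^2\,\mathrm dx}{(\varphi_0+\varphi_1t)^2}.$$
Differentiating at the minimiser gives $m_\infty'=1-2c_\infty m_\infty$.

The displayed formula defines a rational function for all $t\ge0$. It is at least $t/4$, because $\int_0^t\varphi^2\ge t\varphi(t)^2/4$ for affine $\varphi$. It is therefore non-constant, and its derivative has finitely many zeros. So, on each line parallel to $\tau$, the regular points where the limit (23) vanishes are isolated from one side, and hence countable. By Fubini's theorem they form a null set. For the remaining $y$, take $\Lambda$ large. ∎

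### 5.3. Generic parameters

**Proposition 5.3.** *Suppose $\mathcal T$ has convex vertex patches. For almost every parameter in $\mathcal A$, we have $P(y)\cdot\tau\ne0$ for almost every $y$.*

*Proof.* Fix $y,\Lambda,\boldsymbol b$ as in Lemma 5.2. By analyticity and Fubini's theorem, it suffices to find one parameter with $P(y)\cdot\tau\neq0$. Take
$$\gamma_{12}=\lambda,\qquad\gamma_{23}=\Lambda\lambda,\qquad\eta_2=\lambda^{3/2},\qquad\lambda\to0,$$
with $\varepsilon=\varepsilon(\lambda)\le\lambda^2$ to be chosen sufficiently small. These parameters lie in $\mathcal A$ for small $\lambda$. Constants may depend on $y$ and $\Lambda$.

*Step 1: the limit of the state.* Put $\hat B=B_y/\lambda$ and $\hat L=(m/M)L$. Define
$$U=(\lambda m/M)S=Z+(\lambda m/M)\pi\sigma.$$
By Lemma 5.1, $Z$ minimises $\hat B(v,v)-2\hat L(v)$ on $\mathcal X_y$. Properties 1 and 2 give
$$\langle[\boldsymbol b],[v]\rangle=(1-b,v_1)_{\Gamma_{12}}-\Lambda(b,v_3)_{\Gamma_{23}}=m(v_1-v_3)(y)+O(\|\nabla v_1\|+\|\nabla v_3\|).$$
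Since $|||v|||\le C\sqrt\lambda\,\hat B(v,v)^{1/2}$, Lemma 5.1 yields, for sufficiently small $\varepsilon$,
$$\hat L(v)=\langle[\boldsymbol b],[v]\rangle+O(\sqrt\lambda)\,\hat B(v,v)^{1/2}.$$
In particular, $\hat B(Z,Z)\le C$. For any $v$ with $\hat B(v,v)\le C$, the flux term of $\hat B$ is $O(\sqrt{\varepsilon/\lambda})$. Hence
$$\hat B(v,v)-2\hat L(v)+m=\langle[v-\boldsymbol b],[v-\boldsymbol b]\rangle+\frac1\lambda\Big(\sum_i(A_i\nabla v_i,\nabla v_i)+j(v,v)\Big)+O(\sqrt\lambda). \tag{24}$$

Insert $v=\boldsymbol b^R$. By property 1, the gradient jumps of $b_2^R$ across ghost edges are bounded in $\ell^2$, uniformly in $R$. Choose $R$ large using (22), and then choose $\varepsilon$ small. The right side of (24) is then $O(\sqrt\lambda)$, so the same upper bound holds for the minimiser $Z$.

Let $N$ be a neighbourhood of the four rays, of sufficiently large fixed width, and set
$$\mathcal E(v)=\sum_i|A_i|\,\|\nabla v_i\|_{N}^2+j(v,v)+\varepsilon\|[v]\|_\Gamma^2,$$
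with the gradient norms taken over active triangles. From (24), (10) and (21) we obtain
$$\mathcal E(U)/\lambda\to0,\qquad[U]\to[\boldsymbol b]\ \text{ in }L^2(\Gamma),\qquad\sum_{F\text{ ghost}}|[\nabla U_2]_F|^2\le C. \tag{25}$$
Normalise $U_3(y)=0$. Then $U_3\to0$ and $U_1\to1$ at each node. Since traces determine the nodal values, $U_2\to b$ on each triangle of the two strips.

*Step 2: the limit of the force.* By (11) and (16),
$$B_y'(U,U)=2\lambda\langle[U],\partial_\tau[U]\rangle+O(\mathcal E(U)).$$
The first term is the derivative of the penalty under translation. The bounds (25) do not control $\partial_\tau U_2$ in $L^2(\Gamma)$, so we subtract a test function.

Define a discrete function $U^\sharp=(0,v_2,0)$ as follows. At each node of a triangle adjacent to a ghost edge, $v_2$ equals $\partial_\tau U_2$ on a fixed nearest strip triangle. At all other nodes, $v_2=0$. Nearby strip triangles are linked through boundedly many crossed edges. So $|\nabla v_2|$ on triangles adjacent to ghost edges, and $|v_2-\partial_\tau U_2|$ on the strips, are bounded by finitely many nearby jumps of $\nabla U_2$ across crossed edges. It follows that $\mathcal E(U^\sharp)\le C\mathcal E(U)$.

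The nodal values of $U^\sharp$ are square summable and supported in $N$. By truncation, (17) gives $B_y(U,U^\sharp)=0$, and so $\lambda\langle[U],[U^\sharp]\rangle=O(\mathcal E(U))$. Therefore
$$\lambda^{-1}B_y'(U,U)=2\langle[U],\,\partial_\tau[U]-[U^\sharp]\rangle+o(1).$$

By (25), the second argument is bounded in $L^2(\Gamma)$. It converges on each segment, and hence weakly, to $\partial_\tau[\boldsymbol b]-[\boldsymbol b^\sharp]$. The first argument converges strongly. Property 2 gives $\langle[\boldsymbol b],[\boldsymbol b^\sharp]\rangle=0$. We conclude that
$$\lambda\,(m/M)^2\,P(y)\cdot\tau\to2\langle[\boldsymbol b],\partial_\tau[\boldsymbol b]\rangle\ne0.\qquad∎$$

**Theorem 5.4.** *Fix a three-material design satisfying Assumptions 2.1 and 2.3, a periodic mesh with convex vertex patches, and $A_1,\bar A_2,A_3,\eta_1,\eta_3$. The following holds for all stable $(\varepsilon,\eta_2,\gamma_{12},\gamma_{23})$ outside a set of measure zero.*

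*Suppose $\alpha_p=\alpha<1/2$ and $k_p\ne0$. Let $w=(w_1,0)$ be smooth and supported in $N_p$, with $w_1(p)\ne0$. Then there are $c,C>0$ such that, for all small $h$,*
$$c\,h^{2\alpha-1}\le\operatorname{err}_h(w)\le C\,h^{2\alpha-1}.$$
*Moreover, $|\mathrm dJ_h(I_h\phi+h\xi)(w)|\to\infty$ in measure on $\xi\in[0,1]^2$.*

*Proof.* Discard the null sets of Proposition 5.3 for the finitely many junctions. The upper bound is contained in Theorem 4.2.

Take any sequence $h\to0$. Pass to a subsequence along which $p'/h\to y^0_{p'}$ modulo $\mathbb Z^2$ for every junction $p'$. The scaled junctions of $I_h\phi+h\xi$ then converge to $y^0_{p'}-D\phi(p')^{-1}\xi$. For almost every $\xi$, all these points are regular and all designs in the sequence are in general position.

Since $w_2=0$, the velocity $V(p)$ is a non-zero multiple of $\tau$. By (19) and Proposition 5.3, $h^{1-2\alpha}\mathrm dJ_h$ converges to a non-zero limit for almost every $\xi$. Fatou's lemma gives $\liminf h^{1-2\alpha}\operatorname{err}_h(w)>0$ along the subsequence, and divergence in measure follows as well. The original sequence was arbitrary. ∎

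**Remark 5.5.** The sign of the derivative can be wrong too. The leading term of (19) depends only on $w(p)$. Since $k_p\neq0$, the gradient of $u$ is non-zero on the insulated boundary near $p$. Changing $w$ there, away from $p$, gives $\mathrm dJ(\phi)(w)$ any prescribed value. So whenever $P_p(y_p)\ne0$, there is a fixed smooth direction of true ascent along which the discrete derivative tends to $-\infty$.

### 5.4. A prescribed penalty rule

The null set in Theorem 5.4 could contain a particular penalty rule. In [1], $\eta_i$ is proportional to $|A_i|$, and $\gamma_{ij}$ to $\max(|A_i|,|A_j|)$. While the middle material is the weakest, this keeps $\gamma_{12},\gamma_{23}$ fixed and makes $\eta_2$ proportional to $\varepsilon$.

**Theorem 5.6.** *Let $\gamma_{12},\gamma_{23}$ be fixed and $\eta_2$ proportional to $\varepsilon$. Assume these parameters are stable for $0<\varepsilon<\varepsilon_1$, where $\varepsilon_1\le\varepsilon_p$. Suppose $\mathcal T$ contains a straight line of edges whose direction is interior to $\mathcal C_2$.*

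*Then $W$ is non-constant for all $\varepsilon\in(0,\varepsilon_1)$ outside a discrete set that does not accumulate at $0$. If both tangents at $p$ have rational directions, the exceptional set can be chosen so that, outside it, $P\ne0$ on a non-empty open set.*

*Proof.* Let $\Pi$ be the line of edges, and let $y$ be regular, at a small distance $\delta$ from $\Pi$. The rays $\Gamma_{12}$ and $\Gamma_{23}$ end on opposite sides of $\Pi$. One of them crosses it after a length $O(\delta)$.

Let $d_{12},d_{23}$ be the signed distances to the lines of the two rays. Define $b=1+c\,d_{12}$ on the side where $\Gamma_{12}$ ends, and $b=c'd_{23}$ on the other side. Since $y\notin\Pi$, the restrictions of $d_{12},d_{23}$ to $\Pi$ are linearly independent. So $c,c'$ can be chosen to make $b$ continuous, and then $b$ is a finite element function.

The jump of $\boldsymbol b=(1,b,0)$ vanishes except on the short initial segment, where it is at most $1$. By (22), for large $R$ and then small $\varepsilon$,
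$$B_y(\boldsymbol b^R,\boldsymbol b^R)\le C\delta,\qquad L(\boldsymbol b^R)\ge M/2 .$$
In Lemma 5.1 we have $B_y(z,z)=\sup_vL(v)^2/B_y(v,v)$. Therefore
$$\liminf_{\varepsilon\to0}\,(c_\varepsilon-W(y))\ge c/\delta-C.$$

At a fixed regular $y'$, the jumps are affine on the first segment of each ray. So $|[v](y')|\le C(y')|||v|||$, and $c_\varepsilon-W(y')$ stays bounded as $\varepsilon\to0$. For small $\delta$, we obtain $W(y)\ne W(y')$ for all small $\varepsilon$. Analyticity proves the first claim.

Now suppose the directions are rational. The non-regular points form a locally finite union of lines and edges. Choose $y,y'$ above in one component of the regular set whose closure meets $\Pi$. It suffices to show that $W$ is $C^1$ on that component, with $\nabla W=P$.

On the component, the active triangles and ghost edges are fixed, and $B_y$ is a polynomial family of bounded forms on one space $\mathcal X$. Write $s_y$ for the singular function with vertex $y$, and $q_y=A\nabla s_y$. Since $\alpha_p<1/2$, the affine space $\pi s_y+\mathcal X$ is also independent of $y$. We claim that, on this space, any two points $y,y'$ of the component satisfy
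$$E_{y'}(q_{y'};v)-E_y(q_y;v)=(B_{y'}-B_y)(v,v). \tag{26}$$
The right side is an absolutely convergent sum over cut triangles.

By density, assume that $v-\pi s_y$ has compact support. Insert a smooth cutoff $\chi$ at scale $R$ in every integral, and mark this by a superscript. Green's formula gives
$$E_y^\chi(q_y;v)=B_y^\chi(v,v)+(2v-s_y,\;q_y\cdot\nabla\chi).$$
Replace $y$ by $y'$. Where the phases overlap, the last integrand changes by $O(R^{2\alpha_p-3})$ on an area $O(R^2)$. On the remaining area, which is $O(R)$, it has size $O(R^{2\alpha_p-2})$. The total change is $O(R^{2\alpha_p-1})\to0$, proving (26).

Thus $W$ is the minimum of a smooth family of coercive quadratic functionals on a fixed space. Differentiating at the minimiser gives $\nabla W=P$. ∎

The scaled junction positions can be prescribed by taking $\psi_h$ constant near each junction. If $\alpha_p=\alpha$ and $k_p\neq0$, the second part of Theorem 5.6 therefore gives designs converging to $\phi$ along which the exact derivative diverges.

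The first part concerns the objective itself. By (18), $J_h$ rises and falls by an amount of order $h^{2\alpha}$ as the junction visits $y$ and $y'$ in successive cells. Over any fixed number of cells, the true objective changes by only $O(h)$.

## 6. Examples

### 6.1. Two overlapping discs

Take discs of radius $\sqrt5$ centred at $(0,0)$ and $(3,-1)$. They cross at right angles at $(2,1)$ and $(1,-2)$. Use a square grid whose cells are all divided by the same diagonal, or by both diagonals. All geometric hypotheses of Theorems 3.4, 5.4 and 5.6 hold.

Give the lens conductivity $\varepsilon$ and the two lunes conductivity $1$. For $\varepsilon\le\sqrt2-1$, equation (3) gives
$$\alpha=\tfrac2\pi\arctan\sqrt{2\varepsilon+\varepsilon^2}.$$
The threshold is therefore the contrast $1/\varepsilon=1+\sqrt2\approx2.41$. Below this contrast, the averaged error tends to zero. Above it, the averaged error diverges for almost all parameters, provided the load excites the junction. The exponent $2\alpha-1$ is about $-0.45$ at contrast $10$.

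### 6.2. Anisotropic diffusion

The planar diffusion example of [1] uses two materials, with tensors $\operatorname{diag}(5,1)$ and $\operatorname{diag}(1,5)$. By Lemma 2.2, every transversal junction of these two materials with void lies above the threshold.

Now take these tensors as $A_1$ and $A_3$, and place $A_2=I$ between them. Let $\Gamma_{12}$ leave the junction along $(2,1)$, and $\Gamma_{23}$ along $(1,2)$. At $\nu=1/2$ we have $t_2=1/3$ and $a_1t_1=a_3t_3=4+\sqrt{21}$. Hence $H(1/2)\approx0.71$, and this junction lies below the threshold.

## 7. Summary, conclusions, and outlook

For the planar problem studied here, the junction exponent $1/2$ separates convergence of the exact discrete shape derivative from its generic divergence. The criterion (3) needs only the material tensors and the crossing directions, so it can be evaluated during an optimisation.

A comparison with finite differences of $J_h$ cannot reveal the divergence, because the derivative of $J_h$ is computed correctly. On the other hand, Lemma 3.2 shows that the volume formula (2), evaluated with $u_h$ on the discrete phases, has error $O(h^\beta)$ for every $\beta<\min(\alpha,1)$. In the setting of Theorem 5.4, differentiating first therefore converges while discretising first does not.

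We have not treated $\alpha=1/2$, and we have not shown that the exceptional parameter sets are empty. For a prescribed penalty rule, divergence is proved only under the extra hypotheses of Theorem 5.6. Higher-order elements, elasticity and three dimensions remain open, as does the question of whether enrichment or refinement at the junctions restores convergence of the exact derivative.
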